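\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\fr}{\operatorname{fr}}

\begin{document}

\title{The price in redundancy of classifying ergodic sources\\ with a sequential data compressor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data compressor can classify a test sequence by appending it to each of two training sequences and choosing the one after which it is cheaper to encode. We ask how well a compressor can compress if this rule is to be consistent for all stationary ergodic sources over a finite alphabet. Let the training sequences have length $N$, and let the test length $n=o(N)$ grow regularly with $N$. We prove that a consistent sequential code must have minimax redundancy at least of order $(N/n)\log n$ on the Markov sources of some fixed order. Below this level there are two $B$-processes for which both error probabilities tend to $1$ along a subsequence. This applies to the twice-universal measure, to context-tree weighting of unbounded depth and to Solomonoff's prior. For $n=\lceil N^a\rceil$, $0<a<1$, and for similar or slower growth, the bound is sharp: any factor tending to infinity makes it sufficient.
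\end{abstract}

\textbf{keywords:} data compression, classification, three-sample problem, universal code, redundancy, stationary ergodic source.

\section{Introduction}

Data compressors have long been used to recognize the language or the author of a text, see \cite{BCL} and the review \cite{HRN}. The usual rule is simple. Suppose that training sequences $X$ and $Y$ of length $N$ come from two different sources, and a test sequence $U$ of length $n$ comes from one of them. Given a compressor $\varphi$, one compares
\begin{equation}\label{rule}
|\varphi(XU)|-|\varphi(X)| \qquad\text{with}\qquad |\varphi(YU)|-|\varphi(Y)|
\end{equation}
and attributes $U$ to the source that gives the smaller number. The hope is that whatever the compressor learns from $X$ is most useful on further data from the same source.

B.~Ryabko, Guskov and Selivanova \cite{RGS} treated this rule as a statistical procedure. Their Theorem~3 states that it is consistent for any universal code when $n/N\to0$ and the sources have finite memory. There are two reasons to try to remove the assumption on memory. Universal codes do not need it in order to compress. Classification does not need it either, since a rule based on word frequencies is consistent for all stationary ergodic sources \cite{RR}.

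Earlier consistency results connecting compression and classification concern Markov sources \cite{Ziv,Gutman,ZM}. The cross-parsing method of \cite{ZM} has since been extended to certain decoupled and hidden Markov sources \cite{BGPR1,BGPR2}. The closest negative results are that universal redundancy rates do not exist \cite{Sh1}, that divergence rates between $B$-processes need not exist \cite{Sh2}, and that one cannot decide whether two samples come from the same $B$-process \cite{DR}. These show that certain problems have no solution at all. Our problem does have a solution, and the question is whether a good compressor can provide it.

We show that for sequential codes it cannot, and we find the loss in compression that consistency requires. The critical redundancy on Markov sources is $(N/n)\log n$. This is the order of the redundancy of a Markov code that forgets all it has learned every $n$ letters. The best codes have redundancy $O(\log N)$, so they fail for every regular choice of $n=o(N)$. We know of no earlier lower bound on redundancy that follows from consistency of classification.

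Several ingredients are borrowed. Ergodic sources that imitate a mixture for a long time are used in \cite{DR}, following \cite{R88}. The cost of an unknown parameter is Rissanen's bound \cite{Ris}, which we use in the counting form of \cite{MF}. Our codes combine the frequency distance used in \cite{RR} with random restarts as in \cite{W96}. The main new step is Claim~2 in Appendix~2. It turns a bound on total redundancy into a bound on the cost of a sequence from a \emph{different} source.

\section{Definitions and problem formulations}

Here we give what is needed to state the results. Standard facts are collected in Appendix~1. The alphabet $A$ is finite and contains $0$ and $1$, and $\log$ is the binary logarithm.

We identify a \emph{code} with a positive function $\pi$ on words such that $\sum_{w\in A^t}\pi(w)\le1$ for every $t$. The length of the codeword of $w$ is $-\log\pi(w)$; rounding will not matter. Put $\pi(u|w)=\pi(wu)/\pi(w)$. A code is \emph{sequential} if it gives the value $1$ to the empty word and
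\[
\sum_{a\in A}\pi(a|w)\le 1\quad\text{for all } w .
\]
Thus any probability model that drives an arithmetic coder is a sequential code. A code is \emph{universal} if $-t^{-1}\log\pi(x_1\ldots x_t)$ tends to the entropy rate with probability $1$ for every stationary ergodic source.

Let $\M_k$ be the set of stationary ergodic sources with memory at most $k$. The redundancy on a source $\sigma$ and the minimax redundancy on $\M_k$ are
\[
R_t(\sigma)=\sum_{w\in A^t}\sigma(w)\log\frac{\sigma(w)}{\pi(w)},\qquad
\rho_k(t)=\sup_{\sigma\in\M_k}R_t(\sigma).
\]
They are not divided by $t$.

A \emph{schedule} is a nondecreasing sequence of positive integers $n(N)$ such that, for some constant $\beta$,
\begin{equation}\label{sched}
n(N)\to\infty,\qquad n(N)/N\to0,\qquad n(2N)\le\beta\, n(N)\ \text{ for all large }N .
\end{equation}
For a schedule we put
\[
r(N)=\frac{N}{n(N)}\log n(N).
\]
Considering separately $n(N)\ge\sqrt N$ and $n(N)<\sqrt N$, one sees that $r(N)/\log N\to\infty$.

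Let $X=x_1\ldots x_N$ and $U=u_1\ldots u_{n(N)}$ be generated by $\mu$, and $Y=y_1\ldots y_N$ by $\nu$, all three independently. The \emph{gain} from using the right training sequence is
\[
\Delta_N(\mu,\nu)=\log\pi(U|X)-\log\pi(U|Y).
\]
The rule (\ref{rule}) is correct when the gain is positive. We call the code \emph{consistent} for the schedule if $\Pr\{\Delta_N(\mu,\nu)>0\}\to1$ for all distinct stationary ergodic $\mu,\nu$.

We consider three problems.

i) How small can the redundancy of a consistent sequential code be?

ii) Does the answer change for codes that are not sequential?

iii) Can one sequential universal code serve for all schedules?

\section{The main theorems}

We begin with the lower bound. Let $\B$ be the space of $B$-processes with Ornstein's metric $\bar d$. These are the $\bar d$-limits of mixing sources with finite memory, and they are stationary and ergodic.

\begin{theorem}\label{lower}
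Let $n(N)$ be a schedule, and let $\pi$ be a sequential code such that
\begin{equation}\label{hyp}
\liminf_{N\to\infty}\rho_k(N)/r(N)=0\quad\text{for every }k .
\end{equation}
Then for every pair $(\mu,\nu)$ in a dense $G_\delta$ subset of $\B\times\B$ there is a sequence of lengths $N\to\infty$ along which
\[
\frac{\Delta_N(\mu,\nu)}{\log n(N)}\to-\infty\quad\text{and}\quad
\frac{\Delta_N(\nu,\mu)}{\log n(N)}\to-\infty\quad\text{in probability.}
\]
Hence every consistent sequential code satisfies $\rho_k(N)\ge c\,r(N)$ for some $k$, some $c>0$ and all large $N$.
\end{theorem}

All proofs are in Appendix~2; here we comment on the statement. Along the exceptional lengths the rule is almost always wrong, whichever source generated $U$. The two sources need not resemble each other. By density, one of them may emit fewer than $1\%$ ones and the other more than $99\%$, so that counting ones would classify correctly.

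The mechanism is as follows. On the time scale $N$, the source $\mu$ has many close variants. The sequence $X$ shows one of them, and $U$ usually shows another. The source $\nu$ spends a small fraction of its time quoting all variants of $\mu$, in passages of about $n$ letters. So $Y$ contains of the order of $N/n$ quotations, and a code satisfying (\ref{hyp}) can waste only $o(\log n)$ bits on a typical one. After $Y$, the sequence $U$ looks like one more quotation and is cheap. After $X$, its parameters have still to be learned, which costs a large multiple of $\log n$ bits.

\begin{corollary}
The conclusion of Theorem~\ref{lower} holds, for every schedule, for the twice-universal measure of \cite{R88}, for binary context-tree weighting of unbounded depth \cite{W98}, and for Solomonoff's universal semimeasure. If $n(N)\ge N^a$ for some $a>0$, it also holds when $|\varphi(w)|$ in (\ref{rule}) is the Kolmogorov complexity of $w$.
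\end{corollary}

Indeed, the first two codes have $\rho_k(N)=O(\log N)$ for every $k$. So does the third, which dominates every computable measure. Kolmogorov complexity differs from the code length of the third by $O(\log|w|)$, see \cite{LV}. This changes the gain by $O(\log N)=O(\log n)$.

The next theorem shows that $r(N)$ is the right threshold. Its condition on the schedule holds, for example, for $\lceil N^a\rceil$ with $0<a<1$ and for $\lceil\log(N+1)\rceil$.

\begin{theorem}\label{upper}
Let a schedule satisfy (\ref{sched}) with $\beta<2$, and let $\omega(N)\to\infty$. There is a sequential universal code, given by a probability measure, such that $\rho_k(N)\le\omega(N)r(N)$ for every $k$ and all large $N$, and
\[
\Delta_N(\mu,\nu)/\log n(N)\to+\infty\quad\text{with probability }1
\]
for all distinct stationary ergodic $\mu,\nu$.
\end{theorem}

This code discards its model somewhat more often than every $n$ letters. It uses the past only to charge a fee for blocks whose word frequencies differ from those seen before.

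A sequential code can never refund such a fee. A code that sees the whole word can charge it on the last block alone, and this removes almost all of the cost.

\begin{theorem}\label{block}
For every schedule and every $\omega(N)\to\infty$ there is a consistent universal code, not required to be sequential, with $\rho_k(N)\le\omega(N)\log N$ for every $k$ and all large $N$.
\end{theorem}

For $n=\lceil\sqrt N\rceil$, say, consistency costs a sequential code about $\sqrt N\log N$ bits and a general code little more than $\log N$ bits.

Finally, the code of Theorem~\ref{upper} has to depend on the schedule. The reason is elementary and appears already for memory one.

\begin{theorem}\label{junction}
Let $\mu$ be the stationary binary Markov chain with $\mu(1|0)=1/2$ and $\mu(1|1)=0$, and let $\nu$ be the fair coin. For every sequential code with $R_t(\mu)+R_t(\nu)=o(t)$ there is a schedule with $\beta<2$ such that
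\[
\limsup_{N\to\infty}\Pr\{\Delta_N(\mu,\nu)<-n(N)\}\ge1/9 .
\]
\end{theorem}

In particular, Theorem~3 of \cite{RGS} needs an additional hypothesis even for finite memory, because the concatenation of two samples of one source may be impossible for that source. None of our proofs uses the results of \cite{RGS}.

We leave open whether redundancy exactly of order $r(N)$ is enough for a consistent sequential code. Theorems~\ref{upper} and~\ref{block} are proved for training sequences of equal length, which can be arranged by truncation.

\section{Appendix 1}

{\it Entropy and Markov approximations.} The facts in this and the next paragraph can be found in \cite{Sh}. The entropy rate $h(\sigma)$ of a stationary source is the infimum over $L$ of the entropy of its $L$-blocks divided by $L$. It is an affine function of $\sigma$. The \emph{Markov approximation of order $k$} to $\sigma$ is the stationary source of memory at most $k$ with the same distribution of $(k+1)$-blocks. Its entropy rate is at least $h(\sigma)$ and tends to $h(\sigma)$ as $k$ grows. It is ergodic if $\sigma$ is, and it is mixing if $\sigma$ gives positive probability to all words.

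{\it $B$-processes.} The distance $\bar d(\sigma,\tau)$ is the least value of $\Pr\{x_1\ne y_1\}$ over stationary couplings of $\sigma$ and $\tau$. Probabilities of words are $\bar d$-continuous, and $(\B,\bar d)$ is complete. We use Ornstein's theorem that $B$-processes are finitely determined \cite[Chapter IV]{Sh}: for every $\tau\in\B$ and $\zeta>0$ there are $L$ and $\delta>0$ such that every stationary ergodic $\sigma$ with
\begin{equation}\label{near}
\sum_{w\in A^L}|\sigma(w)-\tau(w)|<\delta,\qquad h(\sigma)>h(\tau)-\delta
\end{equation}
satisfies $\bar d(\sigma,\tau)<\zeta$. The usual statement also bounds $h(\sigma)$ from above. That bound follows from the first inequality after increasing $L$ and decreasing $\delta$. The set of stationary $\sigma$ satisfying (\ref{near}) is convex, and it is preserved by Markov approximation of any order at least $L$.

{\it Universality.} Suppose that $\max_{w\in A^t}\log(\sigma(w)/\pi(w))=o(t)$ for every $k$ and every $\sigma\in\M_k$. Then $\pi$ is universal. The upper bound on the code length follows from the ergodic theorem, by comparison with the Markov approximations of the source. The lower bound holds for every code.

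{\it The chain rule.} For a source $P$ and a sequential code $\pi$ put
\[
\kappa(w)=\sum_{a\in A}P(a|w)\ln\frac{P(a|w)}{\pi(a|w)}\ \ge0 .
\]
Let $S$ be a finite complete prefix set of words, and let $S^\circ$ be the set of their proper prefixes. Then $\sum_{u\in S}\pi(u|y)\le1$ and
\begin{equation}\label{chain}
\sum_{u\in S}P(u|y)\ln\frac{P(u|y)}{\pi(u|y)}=\sum_{v\in S^\circ}P(v|y)\,\kappa(yv).
\end{equation}
In particular, $R_T(P)\ln2=\sum_{|w|<T}P(w)\kappa(w)$, which is nondecreasing in $T$.

{\it The distributional distance.} Enumerate the nonempty words as $w_1,w_2,\ldots$. For a nonempty word $v$ let $\fr_w(v)$ be the number of occurrences of $w$ in $v$, divided by $|v|$. For a stationary source let $\fr_w(\sigma)=\sigma(w)$. For two words or sources put
\[
d(v,v')=\sum_{i\ge1}2^{-i}\,|\fr_{w_i}(v)-\fr_{w_i}(v')|\ \le1 .
\]
This satisfies the triangle inequality and separates stationary sources. For ergodic $\mu$ we have $d(x_1\ldots x_t,\mu)\to0$ with probability $1$.

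{\it The Laplace measure.} Under the Laplace measure $V$ of order $k$, the first $k$ letters are uniform. The later letters follow a transition matrix of order $k$ whose rows are drawn independently and uniformly from the simplex. Put $F=|A|^k(b+1)^{|A|^{k+1}}$. The standard type-counting bound, applied to each context, gives
$\prod_{i>k}\vartheta(v_i|v_{i-k}\ldots v_{i-1})\le F\,V(v)$
for every transition matrix $\vartheta$ and every $v$ with $|v|\le b$. Hence, for such $v$, every $\sigma\in\M_k$ and every past $w$ of positive probability,
\begin{equation}\label{lap}
\sigma(v|w)\le F\,V(v),\qquad V(v|w)\le F\,V(v).
\end{equation}

\section{Appendix 2: proofs}

{\it Proof of Theorem~\ref{lower}.}
For an integer $M\ge1$ let $O_M$ be the set of pairs $(\mu,\nu)\in\B\times\B$ such that, for some $N\ge M$,
\begin{equation}\label{goal}
\Pr\{\Delta_N(\mu,\nu)\ge-M\log n(N)\}+\Pr\{\Delta_N(\nu,\mu)\ge-M\log n(N)\}<1/M .
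\end{equation}
For fixed $N$ the left side is a polynomial in probabilities of words, so $O_M$ is open. Every pair in $\bigcap_MO_M$ has the required property. By Baire's theorem it is enough to show that each $O_M$ is dense.

Fix $M$, two sources $\mu^\circ,\nu^\circ\in\B$ and $\zeta>0$. Choose $L,\delta$ as in (\ref{near}) for both sources. We say that $\sigma$ is \emph{near} $\tau$ if (\ref{near}) holds. Fix $\eps$ with
\[
0<\eps<1/(13M),\qquad 8\eps\log|A|<\delta,
\]
and put $m=\lceil1/\eps\rceil$ and $D=3M+12$. Let $I=\{1,\ldots,m\}$ and $J=\{m+1,\ldots,2m\}$. Two indices are \emph{opposite} if one lies in $I$ and the other in $J$. Put $\tau_c=\mu^\circ$ for $c\in I$ and $\tau_c=\nu^\circ$ for $c\in J$.

\smallskip
{\it The variants.} Let $\ell\ge D$. For an index $c$ and a parameter $\theta_c\in[1/4,3/4]^D$ consider the random block
\[
0^{\ell+c}\,1\,z_1\ldots z_D\,1\,v_1\,1\,v_2\,1\ldots v_\ell\,1 .
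\]
Here $z_i$ is a bit whose mean is the $i$th coordinate of $\theta_c$, each $v_i$ is a word of length $\ell$ drawn from $\tau_c$, and all are independent. The block has length $p_c=\ell^2+2\ell+c+D+2$. Let $\sigma_c$ be the stationary source obtained by concatenating independent blocks and choosing the phase uniformly.

As $\ell\to\infty$, the distribution of $L$-blocks of $\sigma_c$ tends to that of $\tau_c$, uniformly in $\theta_c$. Also $h(\sigma_c)\ge\ell^2h(\tau_c)/p_c$. By the choice of $\eps$, we can therefore fix $\ell\ge\max(D,L)$ so that
\begin{equation}\label{mixnear}
(1-\eps')\sigma_c+\eps'\sigma\ \text{ is near }\tau_c
\end{equation}
for all $c$, all $\theta_c$, all $0\le\eps'\le2\eps$ and all stationary $\sigma$.

Put $k_0=2\max_cp_c$ and $k=2k_0$. Call a word of positive $\sigma_c$-probability a \emph{$c$-word}. This notion does not depend on $\theta_c$, and subwords of $c$-words are $c$-words. A $c$-word of length at least $k_0$ contains the marker $10^{\ell+c}1$ and contains no marker of another index. The marker reveals the phase. This gives the following properties.

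(a) A word of length at least $k_0$ is a $c$-word for at most one $c$.

(b) The source $\sigma_c$ has memory at most $k_0$.

(c) There is $\gamma>0$ such that $\sigma_c(w)\ge\gamma$ for all $c$, all $\theta_c$ and all $c$-words $w$ with $|w|\le k+1$.

\smallskip
{\it Sources that quote.} The order $k$ is now fixed. By (\ref{hyp}), we may let $T\to\infty$ along a sequence on which $\rho_k(T)/r(T)\to0$. All constants below are independent of $T$ and of the parameters $\theta_c$. Put
\[
\bar n=n(T),\qquad \eta=\frac{\eps^2\gamma}{m\bar n},\qquad \mathcal N=\{N:\ T/4<N\le T/2\}.
\]
For large $T$, every $N\in\mathcal N$ and $n=n(N)$ satisfy
\[
k\le\bar n/\beta^2\le n\le\bar n\le N,\qquad N+n\le T .
\]
Let $\lambda$ be the uniform memoryless source, and let $P_c$ be the Markov approximation of order $k$ to
\begin{equation}\label{q}
q_c=(1-\eps-\eta)\,\sigma_c+\frac{\eps}{m}\sum_{e\text{ opposite to }c}\sigma_e+\eta\lambda .
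\end{equation}
Then $P_c$ gives positive probability to all words and belongs to $\M_k$. By (\ref{mixnear}) it is near $\tau_c$.

Its transition probabilities are $P_c(a|s)=q_c(sa)/q_c(s)$ for $s\in A^k$. All of them are at least $\eta|A|^{-k-1}$. Suppose that $s$ is an $e$-word, where $e=c$ or $e$ is opposite to $c$. The weight $\xi$ of $\sigma_e$ in (\ref{q}) is at least $\eps/m$, so (a) and (c) give
\begin{equation}\label{trans}
P_c(a|s)\ge\frac{\xi\sigma_e(sa)}{\xi\sigma_e(s)+\eta}\ge\Bigl(1-\frac{\eps}{\bar n}\Bigr)\sigma_e(a|s).
\end{equation}
For every other $s$ we have $P_c(a|s)=1/|A|$. From (\ref{q}) and (\ref{trans}),
\begin{equation}\label{tv}
P_c(u)\ge(1-3\eps)\,\sigma_c(u)\qquad\text{whenever } k\le|u|\le\bar n .
\end{equation}

In the first two claims $c$ and $e$ are opposite indices. A word $y$ is called \emph{good} if its last $k$ letters form a $c$-word.

\smallskip
{\it Claim 1.} There is a constant $\alpha>0$ such that for every good $y$ and every $e$-word $u$ with $k\le|u|\le\bar n$,
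\[
P_c(u|y)\ge\alpha\,\sigma_e(u)/\bar n .
\]

{\it Proof of the claim.} For $0\le i<k$ let $s_i$ consist of the last $k$ letters of $yu_1\ldots u_i$. Call step $i$ an \emph{exit} if, for some index $f$, the word $s_i$ is an $f$-word and $s_iu_{i+1}$ is not. If step $i$ is not an exit, then $P_c(u_{i+1}|s_i)\ge\min(\gamma/2,1/|A|)$. We show that there is at most one exit.

Let $i\ge k_0$, and let $s_i$ be an $f$-word. Its last $k_0$ letters lie in $u$, so $f=e$ by (a). By (b), $s_iu_{i+1}$ is an $e$-word too. So this step is not an exit.

Let $i<k_0$. The first $k_0$ letters of $s_i$ lie among the last $k$ letters of $y$, so $s_i$ can be an $f$-word only for $f=c$. If step $i$ is an exit, then by (b) the last $k_0+1$ letters of $s_iu_{i+1}$ do not form a $c$-word. Since $k=2k_0$, these letters lie inside $s_{i'}$ for all $i<i'<k_0$. No such $s_{i'}$ is a $c$-word, so there is no later exit.

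Thus $P_c(u_1\ldots u_k|y)$ is at least a constant times $\eta$. By (\ref{trans}), the rest of $u$ has conditional probability at least $(1-\eps)\sigma_e(u)$. Claim~1 follows.

\smallskip
{\it Claim 2.} Let $Y$ of length $N$ be drawn from $P_c$, and independently let $U$ of length $n(N)$ be drawn from $\sigma_e$. Then, uniformly in the parameters,
\[
\frac1{|\mathcal N|}\sum_{N\in\mathcal N}\Pr\{\pi(U|Y)<\alpha\,\bar n^{-2}\sigma_e(U)\}\le2\eps+o(1).
\]

{\it Proof of the claim.} By (\ref{q}), $Y$ is good with probability at least $1-2\eps$. Let $\chi_N$ be the probability that $Y$ is good and the event in the claim occurs. We show that the average of $\chi_N$ tends to $0$. Write $P=P_c$ and $n=n(N)$.

Read a word $u$ letter by letter, and stop as soon as it has length $n$ or ceases to be an $e$-word. The words at which we stop form a complete prefix set $S$. It contains all $e$-words of length $n$, and $S^\circ$ consists of the $e$-words of length less than $n$, including the empty word. Put $\psi(z)=z-1-\ln z\ge0$. Since $\sum_{u\in S}\pi(u|y)\le1=\sum_{u\in S}P(u|y)$, equation (\ref{chain}) gives
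\begin{equation}\label{psi}
\sum_{u\in S}P(u|y)\,\psi\Bigl(\frac{\pi(u|y)}{P(u|y)}\Bigr)\le\sum_{v\in S^\circ}P(v|y)\,\kappa(yv).
\end{equation}
Let $y$ be good, and let $u$ be an $e$-word of length $n$ with $\pi(u|y)<\alpha\bar n^{-2}\sigma_e(u)$. By Claim~1, the argument of $\psi$ is less than $1/\bar n$. So the term of $u$ in (\ref{psi}) is at least $\alpha\sigma_e(u)(\ln\bar n-1)/\bar n$. Multiplying by $P(y)$ and summing over good $y\in A^N$, we get
\[
\frac{\alpha(\ln\bar n-1)}{\bar n}\,\chi_N\le\sum_{\substack{y\in A^N\\ \text{good}}}\ \sum_{\substack{v\text{ an }e\text{-word}\\ |v|<n}}P(yv)\,\kappa(yv).
\]
Now sum over $N\in\mathcal N$. A given word has at most $k$ decompositions $yv$ with $y$ good and $v$ an $e$-word. Indeed, if $yv=y'v'$ are two of them and $|y'|\ge|y|+k$, then the last $k$ letters of $y'$ form both a $c$-word and an $e$-word, contrary to (a). Therefore
\[
\frac{\alpha(\ln\bar n-1)}{\bar n}\sum_{N\in\mathcal N}\chi_N\le k\sum_{|w|<T}P(w)\kappa(w)\le k\,\rho_k(T).
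\]
Since $|\mathcal N|\ge T/5$, the average of $\chi_N$ is $O(\rho_k(T)/r(T))=o(1)$. Claim~2 follows.

\smallskip
From now on let $\theta_1,\ldots,\theta_{2m}$ be independent and uniform on the grid
\[
\Theta=\bigl(\bar n^{-1/3}\mathbb Z\cap[1/4,3/4]\bigr)^D .
\]
For large $T$ we have $|\Theta|\ge3^{-D}\bar n^{M+4}$.

\smallskip
{\it Claim 3.} Let $e\ne f$ be indices that are not opposite. Given the parameters, draw $X$ of length $N$ from $P_f$ and, independently, $U$ of length $n(N)$ from $\sigma_e$. Then, uniformly in $N\in\mathcal N$,
\[
\Pr\{\pi(U|X)\ge\bar n^{-M-3}\sigma_e(U)\}=o(1),
\]
where the probability includes the choice of the parameters.

{\it Proof of the claim.} The source $P_f$ does not involve $\theta_e$, so $X$ is independent of the pair $(\theta_e,U)$. The word $U$ reveals its phase and contains at least $n(N)/p_e-2$ complete blocks. Let $\hat\theta(U)$ be a point of $\Theta$ closest to the average of their vectors $(z_1,\ldots,z_D)$. By Chebyshev's inequality, $\Pr\{\hat\theta(U)\ne\theta_e\}=O(\bar n^{-1/3})$. For every fixed word $x$,
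\[
\Pr\{\hat\theta(U)=\theta_e,\ \sigma_e(U)\le\bar n^{M+3}\pi(U|x)\}
\le\frac1{|\Theta|}\sum_{\theta\in\Theta}\ \sum_{u:\,\hat\theta(u)=\theta}\bar n^{M+3}\pi(u|x)
\le\frac{\bar n^{M+3}}{|\Theta|}\le\frac{3^D}{\bar n}.
\]
Claim~3 follows.

\smallskip
We return to the theorem. Put
\[
\mu'=\frac1m\sum_{c\in I}P_c,\qquad \nu'=\frac1m\sum_{c\in J}P_c .
\]
The sequences defining $\Delta_N(\mu',\nu')$ can be generated by choosing $e,f\in I$ and $c\in J$ independently and uniformly, and drawing $U$, $X$, $Y$ from $P_e$, $P_f$, $P_c$. By (\ref{tv}), drawing $U$ from $\sigma_e$ instead changes any probability by at most $3\eps$. The event $e=f$ has probability at most $\eps$. Outside the events of Claims~2 and~3 we have, for large $T$,
\[
\log\frac{\pi(U|X)}{\pi(U|Y)}<\log\frac{\bar n^{-M-1}}{\alpha}<-M\log n(N).
\]
So the average of $\Pr\{\Delta_N(\mu',\nu')\ge-M\log n(N)\}$ over the parameters and over $N\in\mathcal N$ is at most $6\eps+o(1)$. The same holds with $\mu'$ and $\nu'$ exchanged. Since $13\eps<1/M$, for large $T$ there are parameters and an $N\in\mathcal N$, $N\ge M$, for which $(\mu',\nu')$ satisfies (\ref{goal}).

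Let $\mu,\nu$ be the Markov approximations of order $T$ to $\mu',\nu'$. They have the same $T$-blocks as $\mu',\nu'$, so they satisfy (\ref{goal}). They are mixing, so $(\mu,\nu)\in O_M$. They are near $\mu^\circ$ and $\nu^\circ$ respectively, and hence within $\bar d$-distance $\zeta$ of them. Thus $O_M$ is dense. The dense set $\bigcap_MO_M$ contains pairs of distinct sources, which gives the last assertion of the theorem. \qed

\medskip
{\it Proof of Theorem~\ref{upper}.}
We first define a distribution for a single block. Fix $k\ge1$ and an even $b\ge2$, and let $V$ and $F$ be as in (\ref{lap}). Cut each of the $b-1$ gaps between $b$ positions independently with probability $1/b$, and fill the pieces with independent samples of $V$. Let $W(v)$ be the probability that the resulting word begins with $v$. For $|v|\le b$ and $|v'v|\le b$ respectively,
\begin{equation}\label{W}
W(v)\ge V(v)/3,\qquad W(v)/b\le W(v|v')\le F\,W(v).
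\end{equation}
The first inequality comes from the event that there are no cuts, and the second from the event that there is a cut just after $v'$. For the third, condition on all cuts and apply (\ref{lap}) to the first piece of $v$. The other pieces do not depend on $v'$, and the cuts inside $v$ are independent of $v'$ and of the earlier cuts.

Let $v^*=0^{b/2}1^{b/2}$ and $K=\log(9bF^2)$. By (\ref{lap}), constant words have $V$-probability at least $1/F$. So (\ref{W}) gives $W(v^*)\ge2^{-K}$. For a nonempty past $w$ define a probability distribution on $A^b$ by
\[
Q(v|w)=W(v)\,2^{-K d(v,w)}\qquad (v\ne v^*),
\]
with the remaining mass assigned to $v^*$. Then
\begin{equation}\label{Q}
2^{-K}\le Q(v|w)/W(v)\le2^K
\end{equation}
for all blocks $v$ and, by summation, for all their prefixes.

\smallskip
{\it The code.} Put $n_j=n(2^j)$. Choose positive integers $k_j\to\infty$ with $k_j\le k_{j+1}\le k_j+1$, growing so slowly that
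\begin{equation}\label{slow}
k_j|A|^{k_j}=o\Bigl(\min\bigl\{\sqrt{n_j},\ \inf_{N>2^j}\omega(N)\bigr\}\Bigr).
\end{equation}
Let $b_j$ be the largest power of two not exceeding $n_j/k_j$. Choose $j_0$ so that $2\le b_j\le2^j$ for $j\ge j_0$. Under $\pi$ the first $2^{j_0}$ letters are uniform. For $j\ge j_0$ the positions in $(2^j,2^{j+1}]$ are divided into blocks of length $b_j$. Each block is drawn from $Q(\cdot|w)$ with parameters $k_j,b_j$, where $w$ is the whole past. The corresponding value $K_j$ is of order $|A|^{k_j}\log b_j$. The ratios $b_{j+1}/b_j$ and $K_{j+1}/K_j$ lie between positive constants.

\smallskip
{\it Redundancy.} Let $\sigma\in\M_k$. Once $k_j\ge k$, inequalities (\ref{lap}), (\ref{W}) and (\ref{Q}) give $\sigma(v|w)\le2^{2K_j}Q(v|w)$ for every block or prefix of a block. Hence, for all $w\in A^N$,
\[
\log\frac{\sigma(w)}{\pi(w)}\le C_k+\sum_{j\ge j_0:\ 2^j<N}\frac{2^j}{b_j}\,2K_j
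=C_k+O\Bigl(\sum_{j\ge j_0:\ 2^j<N}k_j|A|^{k_j}\,r(2^j)\Bigr),
\]
where $C_k$ does not depend on $\sigma$. For large $j$ we have $r(2^{j+1})\ge(2/\beta)\,r(2^j)$. Since $\beta<2$, the sum has the order of its last term, and in that term $r(2^j)\le\beta r(N)$. By (\ref{slow}), the right side is both $o(\omega(N)r(N))$ and $o(N)$. This proves the redundancy bound and universality.

\smallskip
{\it Claim 4.} Let $u_1u_2\ldots$ be generated by a stationary ergodic source $\mu$. With probability $1$ the following holds. For any families of disjoint blocks $v$ in $u_1\ldots u_n$ whose least length tends to infinity, $\sum_v|v|\,d(v,\mu)=o(n)$.

{\it Proof of the claim.} Fix a word $w$ and an integer $l$. Let $g_i$ be the absolute difference between $\mu(w)$ and the fraction of the positions $i,\ldots,i+l-1$ at which $w$ begins. For a block $v$,
\[
|v|\,|\fr_w(v)-\mu(w)|\le\sum_i g_i+2l+|w|,
\]
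where $i$ runs over the positions of $v$. There are $o(n)$ blocks. So, by the ergodic theorem,
\[
\limsup\frac1n\sum_v|v|\,|\fr_w(v)-\mu(w)|\le\lim\frac1n\sum_{i\le n}g_i=E g_1 .
\]
The right side tends to $0$ as $l\to\infty$. Summing over $w$ with the weights in $d$ proves Claim~4.

\smallskip
{\it Consistency.} Let $2^j\le N<2^{j+1}$ and $n=n(N)$, with $N$ large. The positions $(N,N+n]$ use only the parameters with indices $j$ and $j+1$. The word $U$ is cut at the same places after $X$ and after $Y$, into complete blocks and at most two fragments. Both the lengths of the complete blocks and their number $s$ tend to infinity.

By (\ref{W}) and (\ref{Q}), the conditional $\pi$-probability of any such block or fragment $v$ is within a factor $2^{3K}$ of $W(v)$, whatever the past. So each of them contributes $O(K_j)$ to $\Delta_N$ in absolute value. A complete block $v\ne v^*$, preceded in $U$ by $u$, contributes exactly
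\[
K\bigl(d(v,Yu)-d(v,Xu)\bigr),\qquad K\in\{K_j,K_{j+1}\}.
\]
Since $|u|\le n=o(N)$, with probability $1$ we have $d(Xu,\mu)\to0$ and $d(Yu,\nu)\to0$, uniformly in $u$.

As $b$ grows, $v^*$ tends in the distance $d$ to the equal mixture $\sigma^*$ of the two constant sources. This mixture is not ergodic, so
\[
d_0=\min\{d(\mu,\nu),\,d(\mu,\sigma^*)\}>0 .
\]
For large $N$, a block with $d(v,\mu)<d_0/4$ differs from $v^*$ and contributes at least $Kd_0/4$. By Claim~4, all but $o(s)$ of the complete blocks are of this kind. Hence, with probability $1$, the gain is eventually at least a positive constant times $sK_j$. Finally, $s\to\infty$ and $K_j\ge\log b_j\ge\frac13\log n$ for large $N$. \qed

\medskip
{\it Proof of Theorem~\ref{block}.}
Let $T_j=2^{2^j}$, and let the positive integers $k_j$ tend to infinity monotonically. Under the measure $\pi_0$ the first two letters are uniform, and the intervals $(T_j,T_{j+1}]$ are filled independently. The $j$th interval is a single block drawn from $W$ with parameters $k_j$ and $b_j=T_{j+1}-T_j$. The corresponding $K_j$ is nondecreasing and is $O(|A|^{k_j}2^j)$.

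For $t\in(T_j,T_{j+1}]$ put $g(t)=k_jK_j$. For $w\in A^t$ let $w^+$ be its suffix of length $\lfloor n(t)/\beta\rfloor$, and define
\[
\pi(w)=\pi_0(w)\,2^{-g(t)\,d(w^+,w)} .
\]
For the finitely many $t$ at which this is undefined put $\pi=\pi_0$. Since $\pi\le\pi_0$, this is a code. By (\ref{lap}) and (\ref{W}), for $\sigma\in\M_k$,
\[
\log\frac{\sigma(w)}{\pi(w)}\le C_k+\sum_{i\le j}K_i+g(t)=C_k+O(k_j|A|^{k_j}\log t).
\]
If $k_j$ grows slowly enough, this is $o(t)$ and is eventually at most $\omega(t)\log t$.

Let $n=n(N)$. Only a block containing both positions $N$ and $N+1$ contributes to $\log\pi_0(U|X)-\log\pi_0(U|Y)$. By (\ref{W}), its contribution is at most its value of $K$ in absolute value, which is $o(g(N+n))$. For large $N$ we have $n(N+n)/\beta\le n$, so $(XU)^+=(YU)^+$ is a suffix of $U$. By stationarity and ergodicity, $d(w^+,w)$ tends in probability to $0$ for $w=X$, $Y$ and $XU$, and to $d(\mu,\nu)$ for $w=YU$. Since $g$ is nondecreasing, $\Delta_N(\mu,\nu)/g(N+n)\to d(\mu,\nu)>0$ in probability. \qed

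\medskip
{\it Proof of Theorem~\ref{junction}.}
The function $G(t)=R_t(\mu)+R_t(\nu)$ is nonnegative, nondecreasing and $o(t)$. So for each fixed $n$ there is a sequence of values $N\to\infty$ with $G(N+n)-G(N)\to0$. This difference is the sum, over the two sources, of the expected divergence between the true conditional distribution of the next $n$ letters and that of $\pi$. We apply Pinsker's inequality, giving any missing mass of $\pi$ to an extra outcome. Along this sequence, in probability,
\[
\pi(u|Y)\to2^{-n}\ \text{ for each }u\in\{0,1\}^n,\qquad \pi(1|X)\,\mathbf 1\{x_N=1\}\to0 .
\]
Since $\mu(1)=1/3$, the event $x_N=u_1=1$ has probability $1/9$. On this event $\pi(U|X)\le\pi(1|X)$. We can therefore choose lengths $N_n\ge\max(2N_{n-1},n^2)$, starting from $N_0=1$, such that with training length $N_n$ and test length $n$ the gain is below $-n$ with probability at least $1/9-1/n$. Put $n(N)=n$ for $N_n\le N<N_{n+1}$, $n\ge1$, and $n(N)=1$ for $N<N_1$. Then $n(N)\le\sqrt N$ and $n(2N)\le n(N)+1$, so this is the required schedule. \qed

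\end{document}
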